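# A Short Proof of the Performance Guarantees of Fractional Relaxation for the Stochastic Multiple-Choice Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the stochastic multiple-choice knapsack problem, in which at most one of $K$ items is chosen at each of $T$ time steps, before the values and weights are seen. Tran-Thanh, Xia, Qin and Jennings stated that their efficient algorithm, FR-S-MCKP, has $\tilde O(\sqrt T)$ performance loss whether or not the distributions are known. We derive both cases from a single lemma, proved by a short induction on a second moment. The argument needs no duality, stopping times or high-probability events. It recovers the published bounds with their explicit constants, and it removes their logarithmic factors in $T$. We also show that the separate bound stated for the dynamic programming algorithm with unknown distributions is false as printed.

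## 1 Introduction

Knapsack problems ask for a most valuable selection of items that fits into a capacity $C$. In the stochastic multiple-choice version (S-MCKP), the selection is made over $T$ steps, and the value and weight of an item are learnt only after the choice. Since dynamic programming is expensive here, [Tran-Thanh *et al.*, 2015] proposed FR-S-MCKP, which solves a fractional relaxation at every step and samples an item from the solution.

Their main result is the performance guarantee for this algorithm. Let $V$ and $W$ bound the values and the weights, and let $\rho$ be the largest ratio of an item's mean value to its mean weight. With known distributions (their Theorem 1), the loss is at most

$$\rho W\big(\sqrt{2T\ln 2T}+\ln T\big)+V. \tag{A}$$

With unknown distributions (their Theorem 3), it is at most

$$\rho W\ln T+\sqrt{T\ln 2T}\,\Big(V+\frac{\sqrt2+2}{2}\,\rho W^2\Big)+2V(K+1). \tag{B}$$

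The published proofs are sketches based on the Azuma–Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities. Later analyses of similar algorithms are complete, but they need considerable machinery once the distributions have to be learnt (see Section 2).

To simplify this, we follow a single quantity: the amount by which the remaining capacity per step falls short of the optimal policy's average consumption. We bound this shortfall for an *arbitrary* policy, including one that overspends or fills the knapsack early. As a result, neither learning nor early termination requires a separate study of the capacity. Our contributions are as follows:

- For known distributions, we prove a loss of at most $\rho W\sqrt{2T}+V$, which implies (A) (Theorem 1).
- For unknown distributions, the same lemma gives a loss of order $\sqrt{T\ln 2K}$ (Theorem 2), from which we obtain (B) (Corollary 1).
- We give a counterexample to the remaining loss bound of [Tran-Thanh *et al.*, 2015], their Theorem 2, which concerns a different algorithm (Proposition 1).

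Section 2 discusses earlier proofs and Section 3 fixes the model. Sections 4 and 5 treat known and unknown distributions, respectively.

## 2 Related Work

FR-S-MCKP is an instance of the re-solving heuristic of revenue management. [Jasin and Kumar, 2012] analysed this heuristic under a non-degeneracy assumption, by viewing the remaining capacity per step as a martingale. [Balseiro *et al.*, 2024] extended that approach to a broad class of problems. For unit costs, [Wu *et al.*, 2015] obtained an $O(\sqrt T)$ loss from the variance of the remaining capacity, which is hypergeometric in their model. Closest to our Section 4 is [Bumpensanti and Wang, 2020], who proved an $O(\sqrt T)$ loss for network revenue management without non-degeneracy, by bounding how far the remaining capacity per step falls. The idea of controlling this quantity through a second moment comes from these works, and for known distributions our proof is a streamlined form of it.

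The larger saving is for unknown distributions, where estimation errors add a drift to the capacity process. [Jasin, 2015] handled this drift with a sequence of high-probability events, assuming non-degeneracy. [Chen *et al.*, 2024a] proved an $O(\sqrt T\log T)$ loss without that assumption. They combine a dual decomposition of the loss with stopping times and concentration bounds. The model closest to our Section 5 is that of [Chen *et al.*, 2024b], in which consumption is also revealed after the decision. They too work with a Lagrangian decomposition and the time of depletion, and they obtain $O(\sqrt{T\log T})$ for finite supports and capacities proportional to $T$. These papers allow several resources, whereas S-MCKP has one. For S-MCKP, Lemma 1 below replaces this machinery, by showing that each unit of overspending is charged once.

Our other ingredients are standard. Averaging the optimal policy is the usual route to a fractional upper bound [Gallego and van Ryzin, 1997; Badanidiyuru *et al.*, 2013], and we allow for one overflowing item as in [Dean *et al.*, 2008]. Scaling down a fractional solution to make it feasible is common in work on bandits with knapsacks, e.g., [Agrawal and Devanur, 2014]. Apart from elementary inequalities, the only result that we use without proof is Hoeffding's lemma, and only in Section 5.

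## 3 The S-MCKP Model

At each step $t\in\{1,\dots,T\}$ there are $K$ items, with value vector $\mathbf V_t\in[0,V]^K$ and weight vector $\mathbf W_t\in(0,W]^K$. The pairs $(\mathbf V_t,\mathbf W_t)$ are independent and identically distributed over time, with arbitrary dependence within a step. This includes the setting of [Tran-Thanh *et al.*, 2015], whose weights range over $\{1,\dots,W\}$ (see their Eqs (4) and (7)). We write $y^+=\max(y,0)$ and

$$\mu=\mathbb E[\mathbf V_t],\qquad \nu=\mathbb E[\mathbf W_t],\qquad \rho=\max_k\frac{\mu_k}{\nu_k},\qquad \Delta=\Big\{\mathbf q\in[0,1]^K:\sum_k q(k)\le1\Big\}.$$

At each step a policy chooses at most one item, and then observes all of $(\mathbf V_t,\mathbf W_t)$. Its *performance loss* is $\mathrm{OPT}$ minus the expected value that it packs, where $\mathrm{OPT}$ is the expected value packed by an optimal policy that knows the distributions. The loss never exceeds $VT$. Hence all our upper bounds are trivial for $T=1$, and we assume $T\ge2$.

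The problem statement of [Tran-Thanh *et al.*, 2015] forbids overflow, while their Bellman equations give credit for a final, overflowing item. We cover both conventions, as we only use that the items chosen by the optimal policy weigh at most $C+W$ in total.

Let $Tp(k)$ be the expected number of times that the optimal policy chooses item $k$. Then $\mathbf p\in\Delta$, and we put $\beta=\mathbf p\cdot\nu$. Each choice is independent of the values and weights of its own step. The chosen items therefore have expected total value $T\,\mathbf p\cdot\mu$ and expected total weight $T\beta$. Together with the definition of $\rho$, this gives

$$\mathrm{OPT}\le T\,\mathbf p\cdot\mu,\qquad \beta\le\frac{C+W}{T},\qquad \mathbf p\cdot\mu\le\rho\beta. \tag{1}$$

## 4 S-MCKP with Known Distributions

We first recall the algorithm (Section 4.1), and then bound its loss (Section 4.2).

### 4.1 The Fractional Relaxation Algorithm

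Let $c_t$ be the remaining capacity at step $t$, and let $b_t=c_t/(T-t+1)$ be the remaining capacity per step. FR-S-MCKP works as follows.

**Initialisation:** Set $c_1=C$.

**Iterative steps:** For $t=1,\dots,T$:

1. Take any maximiser $\mathbf q_t$ of
$$\max\{\mathbf q\cdot\mu:\ \mathbf q\in\Delta,\ \mathbf q\cdot\nu\le b_t\}. \tag{2}$$
2. Choose item $k$ with probability $q_t(k)$, and no item with the remaining probability. Let $w_t$ be the chosen weight ($0$ if no item is chosen).
3. If $w_t>c_t$ or $t=T$, stop. Otherwise, pack the item and reduce the capacity by $w_t$.

The original description optimises one vector for each remaining step and samples from their average. Its objective and its capacity constraint depend only on that average, which therefore solves (2).

For the analysis, we set $c_{t+1}=(c_t-w_t)^+$ and let the process run until step $T$. This changes nothing, because after an overflow the capacity is $0$, and then only $\mathbf q=\mathbf 0$ is feasible. At most one chosen item is left unpacked, so (1) gives

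$$\text{loss}\le V+\sum_{t=1}^T\mathbb E\big[(\mathbf p-\mathbf q_t)\cdot\mu\big]. \tag{3}$$

### 4.2 Performance Analysis

**Theorem 1** *With known distributions, the performance loss of FR-S-MCKP is at most*

$$\rho W\sqrt{2T}+V.$$

As $\ln 2T\ge1$, this implies (A). The proof rests on the following lemma, which does not require $\mathbf q_t$ to solve (2).

**Lemma 1** *Let each $\mathbf q_t\in\Delta$ be chosen from the past in any way, and let $e_t=(\mathbf q_t\cdot\nu-b_t)^+$ be the overspending at step $t$. Then*

$$\sum_{t=1}^T\mathbb E\big[(\beta-b_t)^+\big]\le W\sqrt{2T}+\sum_{t=1}^{T-1}\mathbb E[e_t].$$

*Proof.* Spread each $e_s$ evenly over the $T-s$ later steps, and let $z_t$ be the shortfall that remains:

$$a_t=\sum_{s<t}\frac{e_s}{T-s},\qquad z_t=(\beta-b_t-a_t)^+.$$

Then $(\beta-b_t)^+\le z_t+a_t$ and $\sum_{t\le T}a_t=\sum_{s<T}e_s$. It remains to show that $\sum_t\mathbb E[z_t]\le W\sqrt{2T}$. We prove by induction that

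$$\mathbb E[z_t^2]\le\frac{W^2}{2(T-t+1)}. \tag{4}$$

For $t=1$ this holds because $z_1\le W/T$ by (1), and $T\ge2$.

Now let $m=T-t\ge1$ and $\xi_t=w_t-\mathbf q_t\cdot\nu$. Given the past and $\mathbf q_t$, the variable $\xi_t$ has mean $0$, and it has variance at most $W^2/4$ since $w_t\in[0,W]$. From $c_{t+1}\ge c_t-w_t$ we get

$$b_{t+1}\ge b_t-\frac{w_t-b_t}{m}\ge b_t-\frac{e_t+\xi_t}{m}.$$

As $a_{t+1}=a_t+e_t/m$, it follows that $z_{t+1}\le|z_t+\xi_t/m|$. Square this and take expectations. The cross term vanishes, so

$$\mathbb E[z_{t+1}^2]\le\frac{W^2}{2(m+1)}+\frac{W^2}{4m^2}\le\frac{W^2}{2m}.$$

This proves (4). By Jensen's inequality, $\sum_t\mathbb E[z_t]\le W\sum_{n=1}^T(2n)^{-1/2}\le W\sqrt{2T}$. ∎

*Proof of Theorem 1.* If $b_t\ge\beta$, then $\mathbf p$ is feasible for (2). Otherwise $(b_t/\beta)\mathbf p$ is feasible. Since $\mathbf p\cdot\mu\le\rho\beta$, in both cases

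$$(\mathbf p-\mathbf q_t)\cdot\mu\le\rho(\beta-b_t)^+.$$

Insert this into (3) and apply Lemma 1, in which every $e_t$ is $0$. ∎

## 5 S-MCKP with Unknown Distributions

We now apply the same argument when the means are estimated (Sections 5.1 and 5.2). We then recover the constants in (B) (Section 5.3), and examine the bound stated for dynamic programming (Section 5.4).

### 5.1 The Algorithm with Estimated Means

At the first step, FR-S-MCKP chooses a random item, and we allow any $\mathbf q_1\in\Delta$. At each step $t\ge2$, it solves (2) with $\mu$ and $\nu$ replaced by

$$\hat\mu_t=\frac1{t-1}\sum_{s<t}\mathbf V_s,\qquad \hat\nu_t=\frac1{t-1}\sum_{s<t}\mathbf W_s.$$

We define these averages for all $2\le t\le T$, whether or not the algorithm has stopped. The entries of $\hat\nu_t$ are positive, so zero capacity still forces $\mathbf q_t=\mathbf 0$. Thus (3) remains valid.

### 5.2 Performance Analysis

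**Theorem 2** *Suppose that all item weights lie in an interval of length $D$ (one can always take $D=W$). With unknown distributions, the performance loss of FR-S-MCKP is at most*

$$\rho W\big(\sqrt{2T}+1\big)+(V+2\rho D)\sqrt{2T\ln 2K}+\sqrt{\rho VWT}+2V.$$

In particular, the bound holds for every capacity $C$ and has no logarithmic factor in $T$.

*Proof.* For $t\ge2$, define the estimation errors

$$\varepsilon_t=\|\hat\mu_t-\mu\|_\infty,\qquad \delta_t=\|\hat\nu_t-\nu\|_\infty,\qquad \eta_t=(\mathbf p\cdot\mu-\mathbf p\cdot\hat\mu_t)^+.$$

As before, we compare $\mathbf q_t$ with a multiple of $\mathbf p$. Let $\theta$ be the largest number in $[0,1]$ with $\theta\,\mathbf p\cdot\hat\nu_t\le b_t$. Either $\theta=1$, or $b_t=\theta\,\mathbf p\cdot\hat\nu_t\le\theta\beta+\delta_t$. In both cases,

$$(1-\theta)\beta\le(\beta-b_t)^++\delta_t.$$

Since $\mathbf q_t$ is optimal for the estimated problem and $\theta\mathbf p$ is feasible for it,

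$$\mathbf q_t\cdot\mu\ge\mathbf q_t\cdot\hat\mu_t-\varepsilon_t\ge\theta\,\mathbf p\cdot\hat\mu_t-\varepsilon_t\ge\theta\,\mathbf p\cdot\mu-\eta_t-\varepsilon_t.$$

Combining these with $\mathbf p\cdot\mu\le\rho\beta$ gives

$$(\mathbf p-\mathbf q_t)\cdot\mu\le\rho(\beta-b_t)^++\rho\delta_t+\varepsilon_t+\eta_t.$$

Moreover, $e_t\le\delta_t$, because $\mathbf q_t\cdot\hat\nu_t\le b_t$. At the first step we have $(\mathbf p-\mathbf q_1)\cdot\mu\le V$ and $e_1\le W$. Hence (3) and Lemma 1 yield

$$\text{loss}\le 2V+\rho W\big(\sqrt{2T}+1\big)+\sum_{t=2}^T\mathbb E\big[\varepsilon_t+2\rho\delta_t+\eta_t\big]. \tag{5}$$

The terms of this sum are errors of averages of $n=t-1$ independent samples, and they do not depend on the algorithm. Hoeffding's lemma [Hoeffding, 1963] states that if $X$ lies in an interval of length $B$, then $\mathbb E[e^{\lambda(X-\mathbb EX)}]\le e^{\lambda^2B^2/8}$ for every real $\lambda$. As usual, we apply Jensen's inequality and bound the maximum over $K$ coordinates and two signs by a sum. For $\lambda>0$ this gives

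$$e^{\lambda\mathbb E[\varepsilon_t]}\le\mathbb E[e^{\lambda\varepsilon_t}]\le 2K\,e^{\lambda^2V^2/(8n)}.$$

Taking logarithms, optimising $\lambda$, and treating $\delta_t$ in the same way, we obtain

$$\mathbb E[\varepsilon_t]\le V\sqrt{\frac{\ln 2K}{2n}},\qquad \mathbb E[\delta_t]\le D\sqrt{\frac{\ln 2K}{2n}}.$$

Finally, $\mathbf p\cdot\mathbf V_s$ lies in $[0,V]$ and has mean at most $\rho\beta\le\rho W$, so its variance is at most $\rho VW$. A centred variable $Y$ satisfies $\mathbb E[Y^+]=\frac12\mathbb E|Y|\le\frac12\sqrt{\mathbb E[Y^2]}$, and so $\mathbb E[\eta_t]\le\frac12\sqrt{\rho VW/n}$. Insert these three estimates into (5) and use $\sum_{n<T}n^{-1/2}\le2\sqrt T$. ∎

### 5.3 Recovering the Published Constants

Passing from Theorem 2 to (B) takes only arithmetic.

**Corollary 1** *If the weights lie in $[1,W]$, as in the original model, then the performance loss of FR-S-MCKP with unknown distributions is at most (B).*

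*Proof.* If $T\le2K+2$, then the loss is at most $VT\le2V(K+1)$. Otherwise $T\ge5$, so $\ln T\ge1$ and $L=\ln 2T\ge\max(2,\ln 2K)$. Apply Theorem 2 with $D=W-1$, and split the mixed term by the AM–GM inequality:

$$\sqrt{\rho VWT}\le V\sqrt{T/L}+\tfrac14\rho W\sqrt{TL}.$$

The terms containing $\rho$ then total at most

$$\rho W+\rho\sqrt{TL}\,\Big(\tfrac54W+3(W-1)\Big)\le\rho W\ln T+\tfrac53\rho W^2\sqrt{TL}.$$

Here we used $20W^2-51W+36\ge0$, which holds because the discriminant is negative. Note that $\frac53<\frac{\sqrt2+2}{2}$.

For the terms containing $V$, put $x=2K/\sqrt{2T}$. Then $2\ln 2K=L+2\ln x\le L+2(x-1)$, and concavity of the square root gives $\sqrt{2\ln 2K}\le\sqrt L+(x-1)/\sqrt L$. Therefore

$$V\Big(\sqrt{2T\ln 2K}+\sqrt{T/L}+2\Big)\le V\Big(\sqrt{TL}+K\sqrt{2/L}+2\Big)\le V\sqrt{TL}+2V(K+1).$$

Adding the two estimates gives (B). ∎

### 5.4 The Bound Stated for Dynamic Programming

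Theorem 2 of [Tran-Thanh *et al.*, 2015] concerns OPT-S-MCKP. With unknown distributions, this algorithm chooses a random first item, and afterwards follows the Bellman equations of the current empirical distributions. Its loss is stated to be at most $V(2\sqrt{T\ln 2T}+2K+1)$, independently of $W$. However, a rare heavy weight can cost more than this.

**Proposition 1** *There is an instance with $K=2$, $V=1$ and $C=W=T=1000$ on which OPT-S-MCKP with unknown distributions has loss at least $246$, while the stated bound is below $180$.*

*Proof.* Item 1 has value $1$. Its weight is $T$ with probability $4/T$, and $1$ otherwise. Item 2 has value $\frac12$ and weight $1$. Always choosing item 2 shows that $\mathrm{OPT}\ge500$.

Extend the sequence of arrivals beyond $T$, and let $\tau$ be the first step at which item 1 is heavy. Then $\mathbb E[\tau]=T/4$ and $\mathbb P(\tau=1)=4/T$.

Suppose that $\tau\ge2$. At each step $2\le t\le\min(\tau,T)$, all weights observed so far equal $1$, and $c_t=T-t+1$. In the empirical model the capacity then suffices for every remaining step, so item 1 is the unique optimal choice. If $\tau\le T$, this item overflows the knapsack at step $\tau$. Thus the algorithm collects at most $\tau$ when $\tau\ge2$, and at most $T$ when $\tau=1$.

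Its expected value is therefore at most $T/4+4=254$, so its loss is at least $246$. On the other hand, $2\sqrt{1000\ln 2000}+5<180$. ∎

This example has $W=T$. It refutes the printed inequality, but it does not rule out an $\tilde O(\sqrt T)$ bound for OPT-S-MCKP with constants that depend on $W$. We do not prove such a bound.

## 6 Conclusions

We gave a complete proof of the performance guarantees of FR-S-MCKP, for both known and unknown distributions. In each case we compare the algorithm with a scaled copy of the averaged optimal policy, and one second-moment induction bounds the total cost of the scaling. The resulting bounds recover the published ones and have no logarithmic factors in $T$.

A natural next step is a corrected guarantee for OPT-S-MCKP with unknown distributions. Lemma 1 applies to that algorithm too. However, our one-step estimates do not, because its choices need not solve the fractional relaxation.
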